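\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Sh}{\mathsf{Stab}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\nac}{\mathsf{nac}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\FS}{\mathcal{F}_{\mathcal{S}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}

\title{Dimension-free stabilizer covering\\ and a direct inverse Gowers theorem}
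\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Paulis whose expectation in an $n$-qubit state $\rho$ is at least $\varepsilon$. We show that for every $\rho$ there is a random stabilizer state that each of these Paulis stabilizes with probability at least $\varepsilon^3e^{-1/(2\varepsilon^2)}$. Earlier coverings valid for all states guaranteed only $n^{-O(1/\varepsilon^2)}$. The proof is a short variational argument based on weak measurements.

This yields an explicit inverse theorem for the Gowers-$3$ norm of quantum states that uses no additive combinatorics and is linear in the number of large Pauli expectations, which is optimal. It also shows that all Pauli expectations of any state are matched to within $\varepsilon$ by a signed combination of stabilizer states whose total weight is independent of $n$. Finally, we prove the conjecture of Arunachalam and Dutt on anti-commuting Paulis in sumsets, with a linear bound.
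\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Stabilizer covering.}
Commuting Paulis can be measured together and have a stabilizer state as a common eigenvector. Many arguments in quantum learning therefore try to cover the set
$$
S_\varepsilon(\rho)=\{x\in\FF_2^{2n}:\ |\Tr(\rho W_x)|\geq\varepsilon\}
$$
by a few stabilizer groups. Here $\rho$ is an $n$-qubit state and $W_x$ is the Pauli labelled by $x$. For most purposes a \emph{fractional} covering is enough. A fractional covering of size $\chi$ is a random stabilizer group that contains each element of the set, up to sign, with probability at least $1/\chi$.

By the uncertainty principle, $S_\varepsilon(\rho)$ contains at most $1/\varepsilon^2$ pairwise anti-commuting Paulis. King, Gosset, Kothari and Babbush~\cite{KGKB} combined this with a graph coloring theorem to obtain a covering of size $n^{O(1/\varepsilon^2)}$. They conjectured that the dependence on $n$ disappears for fractional coverings, and proposed the rate $O(1/\varepsilon^2)$. We know of no earlier bound, of any rate, that answers the following question for small $\varepsilon$.
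\begin{quote}\begin{center}
\emph{Do the large Pauli expectations of every state admit a fractional stabilizer covering whose size is independent of the number of qubits?}
\end{center}\end{quote}

\paragraph{Inverse theorems.}
The dependence on $n$ was a central obstacle in tolerant stabilizer testing. The tester of Arunachalam and Dutt~\cite{AD} rests on an inverse theorem, which says that a state with large Gowers-$3$ norm has large stabilizer fidelity. Lacking a dimension-free covering of $S_\varepsilon(\rho)$, they used the Balog--Szemer\'edi--Gowers theorem and the polynomial Freiman--Ruzsa theorem~\cite{GGMT} to find a subgroup correlated with this set, and covered the subgroup. They also proposed a conjecture on sumsets of Paulis as a combinatorial route to such coverings. Polynomial inverse theorems were also obtained in~\cite{BDH,MT}, extended to mixed states in~\cite{IL}, and made algorithmic in~\cite{ADGG}.

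Direct arguments are known when the norm exceeds a fixed constant~\cite{GNW,GIKL}. For arbitrarily small norm, every quantitative proof we know goes through a Freiman-type theorem. This includes Samorodnitsky's proof for Boolean functions~\cite{Sam}.
\begin{quote}\begin{center}
\emph{Is there a direct quantum proof of the inverse Gowers-$3$ theorem?}
\end{center}\end{quote}

\subsection{Main result}

We answer both questions affirmatively. Let $\Sh$ be the set of $n$-qubit stabilizer states, and let $\calP=\{\pm W_x\}$ be the set of signed Paulis. Define $\Phi(a)=0$ for $a\leq0$, and
\begin{equation}\label{eq:Phi}
\Phi(a)=\frac1{Z_0}\int_0^a e^{-1/(2s^2)}\,ds\quad\text{for }a>0,\qquad\text{where } Z_0=\int_0^1e^{-1/(2s^2)}\,ds .
\end{equation}
Then $\Phi(1)=1$, and $\Phi(a)\geq a^3e^{-1/(2a^2)}$ on $(0,1]$.

\begin{theorem}\label{thm:main}
For every $n$-qubit state $\rho$, pure or mixed, there is a distribution $\calD$ on $\Sh$ such that
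$$
\Pr_{\ket\phi\sim\calD}\big[P\ket\phi=\ket\phi\big]\ \geq\ \Phi\big(\Tr(\rho P)\big)\qquad\text{for every }P\in\calP .
$$
In particular, for every $\varepsilon\in(0,1]$, the set $S_\varepsilon(\rho)$ has a fractional stabilizer covering of size $1/\Phi(\varepsilon)$, and it is covered by $\lceil 2n/\Phi(\varepsilon)\rceil$ stabilizer groups.
\end{theorem}

One distribution serves all Paulis and all values of $\varepsilon$. A bound independent of $n$ is possible only for fractional coverings: an ordinary covering can need $\log_2n$ groups already for $\varepsilon=1/2$ (Remark~\ref{rem:log}). Table~\ref{tab} compares the theorem with earlier coverings.

\begin{table}[h]
\small\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Hypothesis on the state & Set covered & Size of covering\\ \hline
\cite{KGKB} & none & $S_\varepsilon(\rho)$ & $n^{O(1/\varepsilon^2)}$\\ \hline
\cite{AD} & pure, Gowers-$3$ norm $\geq\gamma^{1/8}$ & a correlated subgroup & $\poly(1/\gamma)$\\ \hline
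\emph{This work} & none & $S_\varepsilon(\rho)$ & $n\cdot e^{O(1/\varepsilon^2)}$\\ \hline
\emph{This work} & none & $S_\varepsilon(\rho)$ & $e^{O(1/\varepsilon^2)}$, fractional\\ \hline
\end{tabular}
\caption{Stabilizer coverings associated with an $n$-qubit state.}\label{tab}
\end{table}

The theorem is also an uncertainty relation. Suppose that no commuting subfamily contains more than an $\alpha$ fraction of a given family of Paulis. Then in every state their mean squared expectation is at most $2/\ln(1/\alpha)$ (Corollary~\ref{cor:uncertainty}). The standard general bound on this mean uses the Lov\'asz theta number~\cite{HO,GHG}. That bound cannot give such a statement, since the normalized theta number can stay constant while $\alpha$ tends to zero~\cite{AK}.

\subsection{A warm up result}

\subsubsection{One qubit}
Consider a qubit with $\langle Z\rangle=b$ and $\langle X\rangle=a$, where $b\geq a>0$. Measuring $Z$ produces a stabilizer state, but $X$ has no chance of stabilizing it. So we measure $Z$ \emph{weakly}, with strength $t$. The two outcomes have probabilities $(1\pm tb)/2$, and $\langle X\rangle$ becomes
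$$
\frac{a\sqrt{1-t^2}}{1\pm tb}.
$$
To leading order, its mean drops by $at^2/2$. It also acquires variance $a^2b^2t^2$, because the two outcomes are normalized differently. Thus the mean of $\Phi(\langle X\rangle)$ changes by about
$$
\frac{t^2}{2}\big(a^2b^2\,\Phi''(a)-a\,\Phi'(a)\big).
$$
Since $b\geq a$, this is nonnegative if $\Phi$ is convex and $a^3\Phi''(a)=\Phi'(a)$. The function in Eq.~\eqref{eq:Phi} solves this equation. For this function, weakly measuring the larger expectation does not hurt the smaller one.

\subsubsection{Going beyond one qubit}
On $n$ qubits, a given Pauli may be disturbed by exponentially many measurements, so even a tiny loss per measurement could be fatal. The calculation above has no loss at order $t^2$, and it uses only that $X$ and $Z$ anti-commute. For a Pauli that commutes with the measured one, the mean expectation is unchanged, so convexity protects it. Therefore, if we weakly measure the Pauli with the largest expectation below $1$, no Pauli loses and the measured one gains. This is possible until every expectation is $0$ or $\pm1$.

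Rounding by small random steps is familiar from stochastic localization~\cite{Eldan} and discrepancy theory~\cite{LM}. Conditioning on measurement outcomes is used to round quantum states in~\cite{BH}, and projective Pauli measurements drive stabilizer bootstrapping~\cite{CGYZ}. The new ingredients here are the rule for choosing the measurement and the matching function $\Phi$.

\subsection{Coverings, inverse theorems and decompositions}

\paragraph{Inverse Gowers theorem.}
Write $\FS(\rho)=\max_{\ket\phi\in\Sh}\bra\phi\rho\ket\phi$ for the stabilizer fidelity, and put
$$
\gamma(\rho)=2^{-n}\sum_x\Tr(\rho W_x)^4 .
$$
For a pure state, $\gamma$ is the eighth power of the Gowers-$3$ norm defined in~\cite{AD}.

\begin{theorem}\label{thm:inverse}
Every $n$-qubit state $\rho$ satisfies
$$
(i)\quad \FS(\rho)\geq\Phi\big(\sqrt{\gamma(\rho)}\big),\qquad\qquad
(ii)\quad\FS(\rho)\geq\varepsilon^2\,\Phi(\varepsilon)\cdot\frac{|S_\varepsilon(\rho)|}{2^n}\quad\text{for all }\varepsilon\in(0,1].
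$$
\end{theorem}

As $\gamma\to0$, item $(i)$ is exponentially weaker than the known polynomial bounds. For moderate $\gamma$ it is much stronger, because those bounds have large exponents ($1089$ in~\cite{AD}). It gives fidelity at least $0.3$ when $\gamma=1/2$ and at least $0.05$ when $\gamma=1/4$, and it exceeds $\gamma^{100}$ for all $\gamma\in[10^{-3},1)$.

The exponent $1$ on the density $|S_\varepsilon|/2^n$ in item $(ii)$ is optimal. A bound $\FS\geq\gamma^C$ gives only the $C$th power of this density, which says nothing once $|S_\varepsilon|\leq2^{(1-1/C)n}$.

\paragraph{Stabilizer decompositions.}
Writing a state exactly as a signed combination of stabilizer states can require total weight exponential in $n$. Bounded weight suffices if we only ask for the Pauli expectations to constant precision.

\begin{theorem}\label{thm:decomp}
For every $\varepsilon\in(0,1)$ there is $R(\varepsilon)\leq\exp(\exp(O(1/\varepsilon^2)))$ with the following property. For every $n$ and every $n$-qubit state $\rho$, there are real numbers $c_\phi$ with $\sum_{\ket\phi\in\Sh}|c_\phi|\leq R(\varepsilon)$ and
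$$
\Big|\Tr(\rho W_x)-\sum_{\ket\phi\in\Sh}c_\phi\bra\phi W_x\ket\phi\Big|\leq\varepsilon\qquad\text{for all }x\in\FF_2^{2n}.
$$
\end{theorem}

Consequently, a Pauli Hamiltonian whose norm is a constant fraction of the total size of its coefficients has a stabilizer state certifying a smaller constant fraction. This holds regardless of locality. Unless $\mathsf{QMA}=\mathsf{NP}$, it rules out a quantum PCP theorem for this norm with fixed completeness and arbitrarily small soundness (Corollary~\ref{cor:ham}).

\paragraph{The conjecture in additive combinatorics.}
For $A\subseteq\FF_2^{2n}$, let $\nac(A)$ be the largest number of pairwise anti-commuting Paulis with labels in $A$. Arunachalam and Dutt~\cite{AD} conjectured that $\nac(A+A)\leq\poly(K,\nac(A))$ whenever $|A+A|\leq K|A|$ and $|A|\geq2^n/K$. Appendix~\ref{app} proves a stronger statement, by an argument independent of Theorem~\ref{thm:main}.

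\begin{theorem}\label{thm:conj}
If $A\subseteq\FF_2^{2n}$ is nonempty and $|A+A|\leq K|A|$, then
$$
\nac(A+A)\leq\nac(\Span A)\leq2\,\nac(A)+4K+O(1).
$$
\end{theorem}

\subsection{Discussion and open questions}

\textbf{Outlook.} Theorem~\ref{thm:main} shows that dimension-free stabilizer covering needs neither density nor additive structure. It falls short of a polynomial dependence on $\varepsilon$. In particular, we do not prove the rate proposed in~\cite{KGKB}, and we do not reprove the polynomial inverse theorem.

\textbf{Further questions.}
\begin{enumerate}
\item \textbf{Polynomial bounds.} Does Theorem~\ref{thm:main} hold with $a^C$ in place of $\Phi(a)$ for $a>0$? By Section~\ref{sec:inverse}, this would imply the polynomial inverse theorem. The exact bound $a^2$ is ruled out by an example of Xu, Schwonnek and Winter~\cite{XSW}.
\item \textbf{Ordinary coverings.} For fixed $\varepsilon\leq1/2$, the worst-case number of groups needed lies between $\log_2n$ and $O(n)$. What is the correct order?
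\item \textbf{Higher Gowers norms.} Is there a variational proof of the inverse Gowers-$4$ theorem? The relevant operators no longer commute up to a sign.
\end{enumerate}

\section{Preliminaries}

\subsection{Weyl operators and stabilizer states}
For $x=(u,v)\in\FF_2^{2n}$, let $W_x=\bigotimes_j i^{u_jv_j}X^{u_j}Z^{v_j}$. These operators are Hermitian and square to $\id$. They satisfy $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic form. We abbreviate $a_P=\Tr(\rho P)$ and $a_x=\Tr(\rho W_x)$ when the state is clear.

A \emph{Lagrangian subspace} is an $n$-dimensional subspace of $\FF_2^{2n}$ on which the form vanishes. The labels of any commuting family lie in such a subspace. A stabilizer state $\ket\phi$ is fixed by $2^n$ signed Paulis. These form its stabilizer group, and their labels form a Lagrangian subspace $L_\phi$. Any set of signed Paulis that fixes a common nonzero vector lies in the stabilizer group of some stabilizer state.

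The Paulis of a Lagrangian subspace $L$ have a joint eigenbasis of stabilizer states. Let $\calM_L$ be the channel that measures in this basis and forgets the outcome. Its output is always a mixture of stabilizer states, and
\begin{equation}\label{eq:dephase}
\calM_L(W_x)=\mathbf 1[x\in L]\cdot W_x .
\end{equation}

\begin{fact}\label{fact:unc}
If $P,Q\in\calP$ anti-commute, then $a_P^2+a_Q^2\leq1$.
\end{fact}
\begin{proof}
Put $r=a_P^2+a_Q^2$. The Hermitian operator $a_PP+a_QQ$ squares to $r\id$ and has expectation $r$. Hence $r\leq\sqrt r$.
\end{proof}

\begin{fact}[see~\cite{GNW,GIKL}]\label{fact:fid}
For every state $\rho$ and Lagrangian subspace $L$, we have $\FS(\rho)\geq2^{-n}\sum_{x\in L}a_x^2$.
\end{fact}
\begin{proof}
By Eq.~\eqref{eq:dephase}, the right side equals $\Tr(\calM_L(\rho)^2)$. This is the sum of the squared outcome probabilities, which is at most the largest outcome probability.
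\end{proof}

\subsection{The potential function}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ of Eq.~\eqref{eq:Phi} has the following properties.
\begin{enumerate}[(a)]
\item It is smooth, nondecreasing and convex, and $\Phi''(a)>0$ for $a>0$.
\item $\Phi'(a)=a^3\Phi''(a)$ for all $a$.
\item $\Phi(a)\geq a^3e^{-1/(2a^2)}$ for $a\in(0,1]$.
\item The function $u\mapsto\Phi(\sqrt u)$ is convex on $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (a) and (b) follow by differentiation, since all derivatives of $e^{-1/(2s^2)}$ tend to $0$ as $s\to0$.

For (c), integration by parts gives $Z_0=e^{-1/2}-\int_1^\infty e^{-s^2/2}ds=0.2088\ldots<1/4$. On $(0,1]$ we have
$$
\frac{d}{ds}\big(s^3e^{-1/(2s^2)}\big)=(1+3s^2)e^{-1/(2s^2)}\leq4e^{-1/(2s^2)}\leq\Phi'(s),
$$
and we integrate from $0$ to $a$.

For (d), the derivative is $e^{-1/(2u)}/(2Z_0\sqrt u)$. Its logarithmic derivative is $(1-u)/(2u^2)\geq0$.
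\end{proof}

\section{A dimension-free stabilizer covering}\label{sec:cover}

We prove Theorem~\ref{thm:main} from two statements.
\begin{enumerate}[$(i)$]
\item Suppose $a_Q$ is at least the expectation of every Pauli that anti-commutes with $Q$. Then a weak measurement of $Q$ does not decrease the mean of any $\Phi(a_P)$, to second order.
\item For all nonnegative weights $w_P$, the function $\sum_Pw_P\Phi(a_P)$ attains its maximum over all states at a stabilizer state.
\end{enumerate}
The theorem then follows by duality.

\subsection{Proving item 1: One weak measurement}

Let $Q\in\calP$ and $t\in(0,1/2]$. The \emph{weak measurement of $Q$ with strength $t$} has Kraus operators $M_\pm=\sqrt{(\id\pm tQ)/2}$. On input $\rho$, the outcome $\pm$ has probability $p_\pm=(1\pm ta_Q)/2$ and leaves the state $M_\pm\rho M_\pm/p_\pm$. We write $a'_P$ for the expectation of $P$ in this random state.

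\begin{lemma}\label{lem:step}
Let $b=a_Q>0$, and suppose that $a_P\leq b$ for every $P\in\calP$ that anti-commutes with $Q$. Then for every $P\in\calP$,
\begin{equation}\label{eq:step}
\Exp[\Phi(a_P')]\geq\Phi(a_P)+\frac{t^2}{2}\Delta_P-Ct^3 .
\end{equation}
Here $C$ is an absolute constant, the numbers $\Delta_P$ are nonnegative and independent of $t$, and $\Delta_Q=(1-b^2)^2\,\Phi''(b)$.
\end{lemma}
\begin{proof}
Write $a=a_P$ and $a'=a'_P$. All implied constants below are absolute, since expectations lie in $[-1,1]$ and $1\pm tb\geq1/2$. In both cases below we have $a'-a=O(t)$. Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
\Exp[\Phi(a')]-\Phi(a)=\Phi'(a)\,\Exp[a'-a]+\tfrac12\Phi''(a)\,\Exp[(a'-a)^2]+O(t^3).
\end{equation}

\emph{Case 1: $P$ commutes with $Q$.} Put $c=\Tr(\rho PQ)\in[-1,1]$. We have $M_\pm PM_\pm=P(\id\pm tQ)/2$. On outcome $\pm$, this gives
$$
a'=\frac{a\pm tc}{1\pm tb}=a\pm\frac{t(c-ab)}{1\pm tb}.
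$$
Hence $\Exp[a'-a]=0$ and $\Exp[(a'-a)^2]=t^2(c-ab)^2+O(t^3)$. By Eq.~\eqref{eq:taylor}, Eq.~\eqref{eq:step} holds with
$$
\Delta_P=(c-ab)^2\,\Phi''(a)\geq0 .
$$
For $P=Q$ we have $a=b$ and $c=1$, which gives the stated value of $\Delta_Q$.

\emph{Case 2: $P$ anti-commutes with $Q$.} Now $PM_\pm=M_\mp P$, so
$$
M_\pm PM_\pm=M_+M_-P=\tfrac12\sqrt{1-t^2}\,P .
$$
On outcome $\pm$, this gives
$$
a'=\frac{a\sqrt{1-t^2}}{1\pm tb}=a\mp abt+O(t^2).
$$
Hence $\Exp[a'-a]=a\sqrt{1-t^2}-a=-at^2/2+O(t^3)$ and $\Exp[(a'-a)^2]=a^2b^2t^2+O(t^3)$. By Eq.~\eqref{eq:taylor} and Lemma~\ref{lem:Phi}(b), Eq.~\eqref{eq:step} holds with
$$
\Delta_P=a^2b^2\,\Phi''(a)-a\,\Phi'(a)=a^2(b^2-a^2)\,\Phi''(a).
$$
If $a\leq0$, then $\Phi''(a)=0$. Otherwise $0<a\leq b$ by hypothesis. In both cases $\Delta_P\geq0$.
\end{proof}

\subsection{Proving item 2: Stabilizer states are maximizers}

\begin{proposition}\label{prop:weighted}
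For every state $\rho$ and all weights $w_P\geq0$,
$$
\sum_{P\in\calP}w_P\,\Phi\big(\Tr(\rho P)\big)\ \leq\ \max_{\ket\phi\in\Sh}\ \sum_{P:\,P\ket\phi=\ket\phi}w_P .
$$
\end{proposition}
\begin{proof}
Both sides are continuous in $w$, so we may assume that every weight is positive. Call the left side $G(\rho)$. The set of states is compact, so we may also assume that $\rho$ maximizes $G$.

We claim that every $a_P$ lies in $\{-1,0,1\}$. Suppose not. Since $\calP$ is closed under negation, some Pauli has expectation in $(0,1)$. Among all such Paulis choose $Q$ with the largest expectation, and call this expectation $b$.

If $P$ anti-commutes with $Q$, then $a_P<1$ by Fact~\ref{fact:unc}, because $b>0$. The choice of $Q$ then gives $a_P\leq b$, so Lemma~\ref{lem:step} applies. Let $\rho'$ be the state after a weak measurement of $Q$ with strength $t$. Summing Eq.~\eqref{eq:step} with weights $w_P$, we obtain
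$$
\Exp[G(\rho')]\geq G(\rho)+\frac{t^2}{2}\,w_Q(1-b^2)^2\,\Phi''(b)-Ct^3\sum_Pw_P .
$$
The coefficient of $t^2$ is strictly positive. For small enough $t$, one of the two outcomes therefore has $G(\rho')>G(\rho)$. This contradicts maximality and proves the claim.

It follows that $G(\rho)=\sum_{P:\,a_P=1}w_P$. Each $P$ with $a_P=1$ fixes every vector in the support of $\rho$. These Paulis therefore lie in the stabilizer group of a single stabilizer state, which proves the proposition.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\ket\phi\in\Sh$, let $\mathbf 1_\phi\in\{0,1\}^{\calP}$ be the indicator vector of its stabilizer group. Let $\mathcal K\subseteq\mathbb R^{\calP}$ consist of the vectors that are coordinatewise at most some convex combination of the $\mathbf 1_\phi$. This set is closed and convex. We must show that it contains $y=(\Phi(a_P))_{P\in\calP}$.

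Otherwise there is a vector $w$ with $\langle w,y\rangle>\sup_{z\in\mathcal K}\langle w,z\rangle$. Any coordinate of $z$ can be decreased without leaving $\mathcal K$, so finiteness of the supremum forces $w\geq0$. The supremum is at least $\max_\phi\langle w,\mathbf 1_\phi\rangle$, which contradicts Proposition~\ref{prop:weighted}. Thus $\calD$ exists.

Let $L=L_\phi$ with $\ket\phi\sim\calD$. Choosing the sign of $P=\pm W_x$ to match that of $a_x$ gives
\begin{equation}\label{eq:cover}
\pi(x):=\Pr[x\in L]\geq\Phi(|a_x|)\qquad\text{for every }x\in\FF_2^{2n}.
\end{equation}
This is the claimed fractional covering. Now take $\lceil2n/\Phi(\varepsilon)\rceil$ independent copies of $L$. They miss some element of $S_\varepsilon(\rho)$ with probability at most $4^ne^{-2n}<1$, so an ordinary covering of this size exists.
\end{proof}

\begin{corollary}\label{cor:uncertainty}
Let $\mu$ be a distribution on $\FF_2^{2n}$. Let $\alpha$ be the largest $\mu$-measure of a commuting family, and let $\beta=\max_\rho\Exp_{x\sim\mu}[\Tr(\rho W_x)^2]$. Then
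$$
e^{-2/\beta}\leq\Phi(\sqrt\beta)\leq\alpha\leq\beta .
$$
\end{corollary}
\begin{proof}
A common eigenvector of a commuting family shows that $\alpha\leq\beta$. For a state attaining $\beta$, Eq.~\eqref{eq:cover} and Lemma~\ref{lem:Phi}(d) give
$$
\alpha\geq\Exp[\mu(L)]\geq\Exp_{x\sim\mu}[\Phi(|a_x|)]\geq\Phi(\sqrt\beta).
$$
The remaining inequality follows from Lemma~\ref{lem:Phi}(c) and $\beta\geq e^{-1/\beta}$.
\end{proof}

\begin{remark}\label{rem:log}
Take a product state with $\langle X\rangle=\langle Z\rangle=1/\sqrt2$ on every qubit. Each $X_iZ_j$ with $i<j$ has expectation $1/2$. The usual argument for shift graphs shows that covering these Paulis takes at least $\log_2n$ groups. Assign to each of them a group that covers it, and let $C_j$ be the set of groups assigned to the $X_iZ_j$ with $i<j$. For $j<k$, the Pauli $X_jZ_k$ anti-commutes with all of these, so its group lies in $C_k\setminus C_j$. The $n$ sets $C_j$ are therefore distinct.
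\end{remark}

\section{An inverse theorem for the Gowers-3 norm}\label{sec:inverse}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Average Fact~\ref{fact:fid} over the random subspace $L$ of Eq.~\eqref{eq:cover}. This gives
\begin{equation}\label{eq:master}
\FS(\rho)\geq2^{-n}\sum_xa_x^2\,\Phi(|a_x|).
\end{equation}
Keeping only the terms with $x\in S_\varepsilon(\rho)$ proves item $(ii)$.

For item $(i)$, note that $2^{-n}\sum_xa_x^2=\Tr(\rho^2)\leq1$. Define a random variable $U$ by choosing $x$ with probability $2^{-n}a_x^2$ and setting $U=a_x^2$. With the remaining probability, set $U=0$. Then $\Exp[U]=\gamma(\rho)$, and the right side of Eq.~\eqref{eq:master} equals $\Exp[\Phi(\sqrt U)]$. By Lemma~\ref{lem:Phi}(d) and Jensen's inequality, this is at least $\Phi(\sqrt{\gamma(\rho)})$.
\end{proof}

The state $(\ket0\bra0)^{\otimes k}\otimes\id/2^{n-k}$ has $|S_\varepsilon|=2^k$ and $\FS=2^{k-n}$. So the exponent on the density in item $(ii)$ cannot be improved, and equality holds at $\varepsilon=1$.

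Specializing to phase states gives a new proof of Samorodnitsky's theorem~\cite{Sam}, with an explicit bound.

\begin{corollary}
If $f:\FF_2^n\to\{-1,1\}$ has $\|f\|_{U^3}^8\geq\gamma$, then some polynomial $g$ of degree at most $2$ satisfies $|\Exp_z[f(z)(-1)^{g(z)}]|\geq\Phi(\sqrt\gamma)/\sqrt2$.
\end{corollary}
\begin{proof}
Let $\ket\psi=2^{-n/2}\sum_zf(z)\ket z$ and $\tau=\Phi(\sqrt\gamma)$. Up to phases, the Pauli expectations of $\ket\psi$ are the Fourier coefficients of the functions $z\mapsto f(z)f(z+u)$. Hence $\gamma(\ket\psi\bra\psi)=\|f\|_{U^3}^8$, and some stabilizer state has fidelity at least $\tau$ with $\ket\psi$.

By the standard normal form~\cite{DD}, this stabilizer state is proportional to $\sum_{z\in A}i^{\ell(z)}(-1)^{q(z)}\ket z$. Here $A$ is an affine subspace, $\ell$ is linear with values in $\{0,1\}$, and $\deg q\leq2$. Put $\delta=|A|/2^n$ and $h=\mathbf 1_A\,i^{-\ell}$. Then
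$$
\tau\leq\delta^{-1}\big|\Exp_z[f(z)h(z)(-1)^{q(z)}]\big|^2\leq\delta ,
$$
so the expectation has absolute value at least $\tau$. The Fourier $\ell_1$-norms of $\mathbf 1_A$ and $i^{-\ell}$ are at most $1$ and $\sqrt2$, so that of $h$ is at most $\sqrt2$. Expanding $h$ in characters shows that $q$ plus some linear function has the required correlation.
\end{proof}

\section{Decompositions and algorithms}

\subsection{Stabilizer decompositions and Pauli Hamiltonians}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Let $\calM=\Exp[\calM_L]$, with $L$ as in Eq.~\eqref{eq:cover}. This channel maps every state to a mixture of stabilizer states, and $\calM(W_x)=\pi(x)W_x$. Put $k=\lceil\ln(1/\varepsilon)/\Phi(\varepsilon)\rceil$ and
$$
\widetilde\rho=\rho-(\mathrm{id}-\calM)^k(\rho)=\sum_{j=1}^k(-1)^{j+1}\binom kj\calM^j(\rho).
$$
This is a signed combination of stabilizer states with total weight at most $R(\varepsilon):=2^k$. Moreover,
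$$
\Tr\big((\rho-\widetilde\rho)W_x\big)=a_x\,(1-\pi(x))^k .
$$
If $|a_x|<\varepsilon$, this is at most $\varepsilon$ in absolute value. Otherwise $\pi(x)\geq\Phi(\varepsilon)$, and $(1-\pi(x))^k\leq e^{-k\Phi(\varepsilon)}\leq\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:ham}
For every $c\in(0,1)$ there is $s>0$ with the following property. If $H=\sum_xh_xW_x$ has real coefficients with $\sum_x|h_x|\leq1$, and $\|H\|\geq c$, then some stabilizer state has $|\bra\phi H\ket\phi|\geq2s$.

In particular, for such Hamiltonians given as lists of terms, distinguishing $\|H\|\geq c$ from $\|H\|\leq s$ is in $\mathsf{NP}$.
\end{corollary}
\begin{proof}
Choose $\rho$ with $|\Tr(\rho H)|=\|H\|$, and apply Theorem~\ref{thm:decomp} with $\varepsilon=c/2$. This gives
$$
c\leq\frac c2+R(c/2)\max_{\ket\phi\in\Sh}|\bra\phi H\ket\phi| .
$$
Take any rational $s$ with $0<s\leq c/(4R(c/2))$. The witness is a stabilizer tableau, from which $\bra\phi H\ket\phi$ can be computed in polynomial time~\cite{AG}.
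\end{proof}

This promise problem is also $\mathsf{NP}$-hard for all constants $0<s<c<1$, by H\aa stad's theorem on linear equations in three variables~\cite{Has}.

\subsection{Sampling the covering}

The proof in Section~\ref{sec:cover} is existential. Iterating the weak measurement gives a sampler whose running time is polynomial in the size of the density matrix.

\begin{proposition}
Fix $\varepsilon\in(0,1]$. Given the matrix $\rho$, one can sample a Lagrangian subspace that contains each $x\in S_\varepsilon(\rho)$ with probability at least $\Phi(\varepsilon)/2$. The expected number of arithmetic operations is $2^{O(n)}$.
\end{proposition}
\begin{proof}
Put $\eta=\varepsilon/2$, $\theta=\sqrt{1-\eta^2}$ and $N=|\calP|$. Let $\kappa\in(0,1]$ be a lower bound for $(1-b^2)^2\Phi''(b)$ on $[\eta,\theta]$. Take $C\geq1$ in Lemma~\ref{lem:step}, and set $t=\kappa\Phi(\varepsilon)/(16CN)$.

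Call $P$ \emph{active} if its current expectation lies in $(\eta,\theta)$. While there is an active Pauli, choose an active $Q$ with the largest expectation, and simulate its weak measurement with strength $t$. If $P$ anti-commutes with $Q$, then $a_P<\theta$ by Fact~\ref{fact:unc}, and hence $a_P\leq a_Q$. So Lemma~\ref{lem:step} applies at every step.

The sum $\sum_P\Phi(a_P)$ lies in $[0,N]$. Its conditional mean increases by at least $\kappa t^2/2-CNt^3\geq\kappa t^2/4$ per step. The number of steps $T$ therefore satisfies $\Exp[T]\leq4N/(\kappa t^2)=2^{O(n)}$. By Eq.~\eqref{eq:step} and optional stopping, the mean of each individual $\Phi(a_P)$ decreases in total by at most $Ct^3\Exp[T]\leq\Phi(\varepsilon)/4$.

At the end, every expectation is at most $\eta$ or at least $\theta$. Lemma~\ref{lem:Phi}(d) gives $\Phi(\eta)\leq\Phi(\varepsilon)/4$. So a Pauli that starts with $a_P\geq\varepsilon$ ends with $a_P\geq\theta$ with probability at least $\Phi(\varepsilon)/2$. Since $\theta>1/\sqrt2$, the Paulis that end this way commute, by Fact~\ref{fact:unc}. Output a Lagrangian subspace containing their labels.
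\end{proof}

\subsection{Shadow tomography with Clifford measurements}

Two-copy measurements can estimate $m$ Pauli expectations from $O(\log(m)/\varepsilon^4)$ copies~\cite{KGKB,CGY}, but those protocols use non-Clifford operations. We insert Theorem~\ref{thm:main} into the two-stage Clifford protocol of~\cite{KGKB}.

\begin{corollary}
Any $m\geq2$ Pauli expectations of an unknown state can be estimated to within $\varepsilon$, with probability $0.99$, from $e^{O(1/\varepsilon^2)}\log m$ copies. The protocol uses only Clifford measurements on at most two copies at a time.
\end{corollary}
\begin{proof}
A Bell measurement of $\rho\otimes\rho$ measures every $W_x\otimes W_x$. So $O(\log(m)/\varepsilon^4)$ such measurements estimate all $m$ values $a_x^2$ to within $\varepsilon^2/4$. Let $B$ be the set of labels whose estimate is at least $\varepsilon^2/2$. Outside $B$ we have $|a_x|\leq\varepsilon$, and we output $0$.

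Since $B\subseteq S_{\varepsilon/2}(\rho)$, the set $B$ has a fractional covering of size $1/\Phi(\varepsilon/2)$. A linear program that depends only on $B$ finds one. Measure $O(\log(m)/(\varepsilon^2\Phi(\varepsilon/2)))$ fresh copies in independent bases drawn from this covering. By the Chernoff and Hoeffding bounds, with high probability every $x\in B$ is measured $\Omega(\log(m)/\varepsilon^2)$ times, and its empirical mean is within $\varepsilon$ of $a_x$.
\end{proof}

We make no efficiency claim for the linear program. For all $4^n$ Paulis and constant $\varepsilon$, the protocol uses $O(n)$ copies. Its record consists of $O(n)$ Bell outcomes and $O(n)$ stabilizer tableaux. The record thus has $O(n^3)$ bits, and any Pauli expectation can be estimated from it in time $O(n^3)$. The covering of~\cite{KGKB} gives $n^{O(1/\varepsilon^2)}$ for each of these quantities.

\appendix
\section{Proof of the conjecture on anti-commuting Paulis}\label{app}

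We use the Freiman--Ruzsa theorem with its sharp exponential rate.

\begin{theorem}[\cite{EZ}; see also the introduction of~\cite{GGMT}]\label{thm:FR}
There is an absolute constant $C_0$ such that every nonempty $A\subseteq\FF_2^m$ with $|A+A|\leq K|A|$ lies in an affine subspace of size at most $C_04^K|A|$.
\end{theorem}

The exponential loss is harmless here, because the next lemma pays only the logarithm of the density.

\begin{lemma}\label{lem:greedy}
Let $E$ be a $2k$-dimensional space over $\FF_2$ with a nondegenerate symplectic form. Every $T\subseteq E$ satisfies $|T|\leq(2^{\nac(T)}-1)2^k$.
\end{lemma}
\begin{proof}
We induct on $\nac(T)$. If $\nac(T)=0$, then $T$ is empty.

Otherwise, consider the matrix $((-1)^{[x,y]})_{x,y\in E}$. Its rows are orthogonal and have length $2^k$, so $\sum_{x,y\in T}(-1)^{[x,y]}\leq2^k|T|$. Hence for some $x\in T$, the set $T'=\{y\in T:[x,y]=1\}$ satisfies $|T|-2|T'|\leq2^k$. Every anti-commuting family in $T'$ can be extended by $x$, so $\nac(T')\leq\nac(T)-1$. By induction,
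$$
|T|\leq2\big(2^{\nac(T)-1}-1\big)2^k+2^k=\big(2^{\nac(T)}-1\big)2^k,
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Let $V=\Span A$, which contains $A+A$. The linear span is at most twice as large as the affine span, so Theorem~\ref{thm:FR} gives $|V|\leq2C_04^K|A|$.

Let $V_0=\{x\in V:[x,y]=0\text{ for all }y\in V\}$. The form descends to a nondegenerate symplectic form on $E=V/V_0$. Write $\dim E=2k$. The image $T$ of $A$ in $E$ has $\nac(T)=\nac(A)$ and $|T|\geq|A|/|V_0|=4^k|A|/|V|$. Lemma~\ref{lem:greedy} now gives
$$
k\leq\nac(A)+\log_2\frac{|V|}{|A|}\leq\nac(A)+2K+\log_2(2C_0).
$$
Finally, suppose that $m$ elements of $V$ pairwise anti-commute. Their Gram matrix over $\FF_2$ is the identity plus the all-ones matrix, so its rank is at least $m-1$. Its rank is also at most $2k$. Therefore $\nac(V)\leq2k+1\leq2\,\nac(A)+4K+O(1)$.
\end{proof}

\begin{remark}
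The linear dependence on $K$ in Theorem~\ref{thm:conj} is necessary. Let $A$ consist of the labels of $X_j$ and of $Z_1\cdots Z_{j-1}$, for $j=1,\ldots,m$. Then $\nac(A)\leq2$ and $|A+A|\leq m|A|$. The sumset contains the labels of the $m$ pairwise anti-commuting Paulis $Z_1\cdots Z_{j-1}X_j$.
\end{remark}

\end{document}
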